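# A Short Proof of the Gap-Dependent Regret Bound for Contextual Bandits with Graph Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the gap-dependent regret bound that Gong and Zhang state for stochastic contextual bandits with graph feedback. The proof sums a one-step contraction inequality and then solves one quadratic inequality. Their algorithm, exactly as printed, does not satisfy the stated bound, as we show by example. We prove the bound, with the same logarithmic factors, for a lightly amended algorithm on undirected graphs, and for a variant on all strongly observable directed graphs.

## 1 Introduction

In a contextual bandit with graph feedback, playing an action reveals the rewards of its out-neighbours. The regret should then depend on the independence number $\alpha(G)$ instead of the number of actions, and it should be small when the best action leads by a gap $\Delta$. Gong and Zhang [1] proposed the algorithm AdaCB.G to obtain both effects. Their main result, Theorem 3.1 of [1], states that with probability at least $1-\delta$ its expected regret is

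$$
O\left(\min_{\epsilon>0}\max\left\{\epsilon\Delta T,\ \frac{\theta^{pol}(\mathcal F,\epsilon)\,\mathbb E[\alpha(G)]\,\log(\delta^{-1}T^2|\mathcal F|)\log T}{\Delta}\right\}\right). \tag{1}
$$

For the pseudocode exactly as printed this statement is false, so some change to the algorithm is unavoidable. We keep the model and the bound (1) unchanged. Our contributions are the following.

1. We prove (1) on undirected graphs for AdaCB.G with three small amendments. The least squares oracle, epoch schedule, form of the learning rate, greedy exploration set and linear program are retained. The proof uses only elementary inequalities.
2. The same lemmas give (1) on all strongly observable directed graphs, the full class considered in [1]. This version changes the sampling rule and learning rate, and replaces least squares by an average over $\mathcal F$.
3. We show that the printed algorithm can have linear regret, and that it can exceed (1) by a factor $\log T$ even under ordinary bandit feedback.

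### 1.1 Related Work

The closest work is the analysis of AdaCB by Foster, Rakhlin, Simchi-Levi and Xu [2], which [1] adapts to graphs. It builds on FALCON [3], on the comparison of true and estimated regret in [4], and on inverse gap weighting [5, 6].

The proof in [1] constructs a measure on the space of all policies and shows that it solves an implicit optimization problem. It then runs a two-sided induction that needs a monotonicity property of the learning rates, and treats the confidence set by a separate argument. The concentration bounds and the step that introduces the disagreement coefficient are imported from earlier work. Here one inequality, Lemma 3.3, handles the estimator and the whole confidence set together. We need neither the policy space, the induction nor the monotonicity, and we prove the two imported steps in a few lines each.

Analysing an offline-oracle algorithm one context at a time is not new. Qin and Zhang [7] and Attias et al. [8] do so to obtain worst-case bounds. Sekhari et al. [9] obtain gap-dependent bounds with an online oracle and the eluder dimension. Our last step is a self-bounding argument of the kind used in [10], and our exponential-moment treatment of least squares is standard.

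Feedback graphs and max–min exploration distributions come from Mannor and Shamir [11]. Greedy exploration sets appear in [12], and the maximum acyclic subgraph appears in [13]. For directed graphs we use three known tools: the fractional domination bound of Harutyunyan et al. [14], which we rederive from [15]; the progressive mixture rule of Barron, Catoni and Yang (see [16]); and a self-confident learning rate [17].

## 2 Problem Formulation

The action set $\mathcal A$ and the class $\mathcal F$ of functions $\mathcal X\times\mathcal A\to[0,1]$ are finite. There are $T\ge3$ i.i.d. rounds. Round $t$ has a context $x_t$, rewards $y_{t,a}\in[0,1]$ that are independent given $x_t$, and an independently drawn directed graph $G_t$ on $\mathcal A$. The learner sees $(x_t,G_t)$, plays $a_t$, and observes $y_{t,a}$ whenever $a_t\to a$. We then say that $a_t$ *reveals* $a$. Every graph is *strongly observable*: a vertex without a self-loop is revealed by all other vertices.

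Let $\pi_f(x)=\arg\max_a f(x,a)$, with a fixed rule for ties.

**Assumption 2.1 (realizability).** Some $f^*\in\mathcal F$ satisfies $f^*(x_t,a)=\mathbb E[y_{t,a}\mid x_t]$ for all $a$.

When $x$ is fixed, write $a^*=\pi_{f^*}(x)$ and $g(a)=f^*(x,a^*)-f^*(x,a)$.

**Assumption 2.2 (uniform gap).** There is $\Delta\in(0,1]$ such that $g(a)\ge\Delta$ for all $x$ and all $a\ne a^*$.

The regret is $Reg(T)=\sum_t g(a_t)$, with $g$ evaluated at $x_t$. As in the proof in [1], the *expected regret* is
$$\overline{Reg}(T)=\sum_t\mathbb E[g(a_t)\mid\mathcal H_{t-1}],$$
where $\mathcal H_{t-1}$ is the history before round $t$. It also controls the realized regret. Indeed $\mathbb E\exp(Y)\le\exp(2\mathbb EY)$ for $Y\in[0,1]$, so Markov's inequality gives

$$
\mathbb P\big(Reg(T)>2\overline{Reg}(T)+\kappa\big)\le \exp(-\kappa). \tag{2}
$$

**Definition 2.1.** The independence number $\alpha(G)$ is the largest size of a vertex set spanning no edge. The number $\mathrm{mas}(G)$ is the largest size of a vertex set spanning no directed cycle. Self-loops are ignored in both. If $G$ is undirected, meaning that its edge relation is symmetric, then $\mathrm{mas}(G)=\alpha(G)$.

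**Definition 2.2.** With $d(f)=\mathbb P_x(\pi_f(x)\ne\pi_{f^*}(x))$, the policy disagreement coefficient is

$$
\theta^{pol}(\mathcal F,\epsilon)=\sup_{\epsilon'\ge\epsilon}\frac1{\epsilon'}\,\mathbb P_x\big(\exists f\in\mathcal F:\ d(f)\le\epsilon',\ \pi_f(x)\ne\pi_{f^*}(x)\big).
$$

Fix $\delta\in(0,1)$ and put $M=\lceil\log_2T\rceil$ and $L=\log(2T^2|\mathcal F|/\delta)$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on the fixed tuning parameter $\eta>0$ below.

## 3 Algorithm Design and Regret Analysis

### 3.1 Algorithm design

Let $\tau_0=0$ and $\tau_m=2^m$ for $m\ge1$. Epoch $m\le M$ consists of the rounds $\tau_{m-1}<t\le\min\{\tau_m,T\}$. Its nominal length is $n_m=\tau_m-\tau_{m-1}$ and its midpoint is $t_m=(\tau_{m-1}+\tau_m)/2$. Thus $n_m\le n_{m+1}\le2n_m$ and $\sum_m n_m\le2T$. Let $\ell_t(f)$ be the total squared loss of $f$ on all rewards observed through round $t$.

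**Algorithm 1 (AdaCB.G, amended).** At the start of epoch $m$:

1. Let $\hat f_m$ minimize $\ell_{\tau_{m-1}}$ over $\mathcal F$.
2. Set $\mathcal F_1=\mathcal F$ and, for $m\ge2$,
$$\mathcal F_m=\Big\{f\in\mathcal F_{m-1}:\ \ell_{t_{m-1}}(f)\le\min_{\mathcal F_{m-1}}\ell_{t_{m-1}}+L\Big\}.$$
The *candidates* at $x$ are $A_m(x)=\{\pi_f(x):f\in\mathcal F_m\}$. Put $D_m=\{x:|A_m(x)|>1\}$.
3. Let $\hat\nu_m$ be the fraction of $x_{t_{m-1}+1},\dots,x_{\tau_{m-1}}$ lying in $D_m$, with $\hat\nu_1=1$. Put $\mu_m=64\log(4M/\delta)/n_m$ and $\hat w_m=\hat\nu_m+\mu_m$.
4. Set $\rho_1=0$ and, for $m\ge2$, $\rho_m=\hat w_m\sqrt{\eta\, n_{m-1}/(2L\hat w_{m-1})}$.

In a round with context $x\notin D_m$, play the only candidate. Otherwise:

5. Order the candidates by increasing estimated gap $\hat g(a)=\max_{a'\in A_m(x)}\hat f_m(x,a')-\hat f_m(x,a)$.
6. Scan them in this order, adding to $S$ each one that no earlier member of $S$ reveals. Afterwards, if the first candidate has no self-loop, add the second candidate to $S$.
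7. Give each member of $S$ other than the first candidate the mass $\tilde p(a)=1/(|S|+\rho_m\sqrt{|S|}\,\hat g(a))$. Give the remaining mass to the first candidate.
8. Sample from a distribution $p$ on $A_m(x)$ that minimizes $\sum_a p(a)\hat g(a)$ subject to
$$\sum_{j\to a}p(j)\ge\max_{j\to a}\tilde p(j)\qquad\text{for all }a\in A_m(x).$$

There are three differences from [1].

**Confidence sets.** In [1] the radius carries an extra factor of order $M-m+1$, which makes the sets nested. We use radius $L$ and nest them by intersection, so $\mathcal F_m$ is defined by $m-1$ loss constraints. We also drop $|\mathcal A|$, which does not occur in (1), from the logarithms, and write $M$ for $\log T$ in $\mu_m$.

**The linear program.** Its variables and constraints range over the candidates, including the first. The exploration set gives no guarantee about other actions.

**Missing self-loops.** The last sentence of step 6 is new.

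### 3.2 Regret analysis

Let $q_m(a\mid x)$ be the probability, over the graph and the action, that $a$ is revealed in a round of epoch $m$ with context $x$. Define

$$
v_m(f,x)=\max_a q_m(a\mid x)\big(f(x,a)-f^*(x,a)\big)^2,\qquad V_m(f)=\mathbb E_x v_m(f,x).
$$

Put $\nu_m=\mathbb P_x(D_m)$ and $w_m=\nu_m+\mu_m$. Both are nonincreasing in $m$. The first two lemmas describe the data and the sampling rule.

**Lemma 3.1 (high-probability event).** Suppose the sampling rule is fixed at the start of each epoch. With probability at least $1-3\delta/4$, for all $m$:

- (a) $f^*\in\mathcal F_m$.
- (b) If $m<M$, then $n_mV_m(f)\le12L$ for every $f\in\mathcal F_{m+1}$ and every minimizer $f$ of $\ell_{\tau_m}$ over $\mathcal F$.
- (c) $w_m/2\le\hat w_m\le2w_m$.

**Lemma 3.2 (cost and coverage).** Let $\sigma=2\mathbb E[\mathrm{mas}(G)]$ and $\gamma_m=\rho_m\sqrt\sigma$. In epoch $m\ge2$ of Algorithm 1, for $x\in D_m$ and distinct candidates $a,a'$,

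$$
\mathbb E[\hat g(a_t)\mid \mathcal H_{t-1},x_t=x]\le\sigma/\gamma_m, \tag{3}
$$

$$
1/q_m(a\mid x)\le\sigma+\gamma_m\max\{\hat g(a),\hat g(a')\}. \tag{4}
$$

The analysis tracks one quantity. For any $f:\mathcal X\times\mathcal A\to[0,1]$, write $e(a)=f(x,a)-f^*(x,a)$ and define the *slack*

$$
z_m(f,x)=\max_{a\in A_m(x)}\big\{2|e(a)-e(a^*)|-g(a)\big\}.
$$

An error in an action's gap counts only to the extent that it exceeds half of that gap.

**Lemma 3.3 (contraction).** Suppose $f^*\in\mathcal F_m$ for all $m$. Then $0\le z_m(f,x)\le4$. For every candidate $a$, the gap $g_f(a)=\max_{a'\in A_m(x)}f(x,a')-f(x,a)$ satisfies

$$
g(a)\le2g_f(a)+z_m(f,x),\qquad g_f(a)\le2g(a)+z_m(f,x). \tag{5}
$$

If (4) holds in an epoch $m<M$ for some numbers $\sigma,\gamma_m>0$, then for every $f$ and $x$,

$$
z_{m+1}(f,x)\le\frac14z_m(\hat f_m,x)+16\gamma_mv_m(f,x)+\frac{\sigma}{4\gamma_m}\mathbf 1\{x\in D_m\}. \tag{6}
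$$

Summing (6) bounds both the regret and the errors of all surviving policies in terms of $\sqrt N$, where $N=\sum_m n_m\nu_m$. The disagreement coefficient bounds $N$ linearly in those same errors. Together these two facts give the theorem.

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $\epsilon>0$,

$$
\overline{Reg}(T)\lesssim\max\left\{\epsilon\Delta T,\ \frac{\theta^{pol}(\mathcal F,\epsilon)\,\mathbb E[\mathrm{mas}(G)]\,LM}{\Delta}\right\}.
$$

In particular, (1) holds when the graphs are undirected.

**Directed graphs.** On a directed graph the greedy set need not be independent, and Example 4.2 shows that it must be replaced.

**Theorem 3.2.** Under Assumptions 2.1 and 2.2, for any distribution of strongly observable directed graphs, the expected regret of Algorithm 2 (Appendix B) satisfies (1) with probability at least $1-\delta$.

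Neither algorithm is given $\Delta$, $\theta^{pol}$ or an independence number. The lemmas and Theorem 3.1 are proved in Appendix A, and Theorem 3.2 in Appendix B.

## 4 Counterexamples for the Printed Algorithm

This section concerns the algorithm as printed in [1] and is not used in the proofs. Rewards are noiseless and $\delta$ is fixed. We specify how ties are broken, which [1] leaves open. In each example $\theta^{pol}\le1$, and (1) would give $O(\log^2T)$.

**Example 4.1 (missing self-loops).** Take one context and two actions, each revealing only the other. Let $\mathcal F=\{f,f^*\}$ with $f=(1,\frac12)$ and $f^*=(0,\frac12)$, and let the oracle prefer $f$ in a tie. Then $S=\{1\}$ and action 1 is played. It reveals only action 2, where $f$ and $f^*$ agree. This repeats forever, and the regret is $T/2$.

**Example 4.2 (directed edges).** Take one context and $K=T^2+T$ actions, with $i\to j$ exactly when $i\ge j$. Then $\alpha=1$. Let $\mathcal F=\{f_1,\dots,f_K\}$, where $f_i$ is the indicator of action $i$, and let $f^*=f_K$. Break ties toward smaller indices.

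Until action $K$ is played, epoch $m$ has $\hat f_m=f_m$ and $S=\{m,\dots,K\}$. Each action above $m$ has the same baseline mass $r\le T^{-2}$. The unique solution of the linear program puts mass $r$ on $K$ and $1-r$ on $m$. So with probability at least $1-1/T$, action $K$ is never played and $\overline{Reg}(T)\ge T-1$.

**Example 4.3 (the confidence radius).** Take two actions with self-loops only, $x$ uniform on $[0,1]$, and $T=2^{10k}$. The class consists of $f^*=(\frac12,0)$ and $f_j=(\frac12,\mathbf 1\{x\le2^{-j}\})$ for $1\le j\le k$. The oracle prefers $f^*$. In epoch $m$, action 2 is played only on $D_m$, with a probability $1/(2+\gamma)$ that is constant there. The printed radii decrease in $m$ and exceed $k^2$ for $m\le5k$.

Suppose some $f_j$ survives to epoch $5k$. Then $D_m\supseteq[0,2^{-k}]$ for $m\le5k$. Outside an event of probability $o(1)$, we have $\hat w_{5k-1}\ge2^{-k-1}$, so $\gamma\lesssim2^{3k}$ in epoch $5k$. That epoch has expected regret $\gtrsim2^{5k}2^{-k}2^{-3k}=2^k$.

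Otherwise each $f_j$ has been eliminated, which took more than $k^2$ plays of action 2 in $[0,2^{-j}]$. While $f_j$ survives, the contexts of these plays are i.i.d. uniform on that interval. By Hoeffding's inequality, outside an event of probability $k\exp(-k^2/8)$, for every $j$ at least a quarter of the first $k^2$ lie in $(2^{-j-1},2^{-j}]$. These intervals are disjoint, so $Reg(T)\ge k^3/8$.

By (2) with $\kappa=k$, we conclude that $\overline{Reg}(T)\gtrsim\log^3T$ with probability $1-o(1)$. This does not conflict with [2], whose bound suppresses logarithmic factors.

## 5 Conclusion

The bound (1) follows from a contraction for the slack and one self-bounding step. On undirected graphs it is attained by AdaCB.G with small amendments. Our algorithm for directed graphs averages over $\mathcal F$, and we leave open whether a least squares oracle alone attains (1) there with the same logarithmic factors.

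## A Proofs

### A.1 The high-probability event

*Proof of Lemma 3.1.* Let $\xi_t(f)=\ell_t(f)-\ell_t(f^*)$, and let $m(t)$ be the epoch of round $t$. Each revealed action $a$ adds $e(a)^2-2e(a)(y_{t,a}-f^*(x_t,a))$ to $\xi$. Let $Y\in[0,1]$ be the largest $e(a)^2$ among revealed actions, or $0$ if there are none.

Given $\mathcal H_{t-1},x_t,G_t,a_t$, independence and Hoeffding's lemma bound the mean of $\exp(\xi_{t-1}-\xi_t)$ by

$$
\prod_{a\text{ revealed}}\exp(-e(a)^2/2)\le\exp(-Y/2)\le1-Y/3.
$$

Since $\mathbb E[Y\mid\mathcal H_{t-1},x_t]\ge v_{m(t)}(f,x_t)$, we obtain

$$
\mathbb E\big[\exp(\xi_{t-1}(f)-\xi_t(f))\mid\mathcal H_{t-1}\big]\le1-V_{m(t)}(f)/3. \tag{7}
$$

Hence $\exp\big(\frac13\sum_{i\le t}V_{m(i)}(f)-\xi_t(f)\big)$ has mean at most 1. By Markov's inequality and a union bound, except with probability $T|\mathcal F|\exp(-L)\le\delta/4$,

$$
\frac13\sum_{i\le t}V_{m(i)}(f)\le\xi_t(f)+L\qquad\text{for all }f\in\mathcal F,\ t\le T.
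$$

The left side is nonnegative, which gives (a). For (b), a function in $\mathcal F_{m+1}$ has $\xi_{t_m}\le L$, and a minimizer of $\ell_{\tau_m}$ has $\xi_{\tau_m}\le0$. In both cases the sum includes at least $n_m/2$ rounds of epoch $m$.

Part (c) holds for $m=1$ because $\mu_1\ge1$. For $m\ge2$, let $k=n_{m-1}/2$ and $\kappa=\log(4M/\delta)$. Given $\mathcal F_m$, the count $k\hat\nu_m$ is binomial with mean $k\nu_m$. Therefore $\mathbb E\exp(k\hat\nu_m)\le\exp(2k\nu_m)$ and $\mathbb E\exp(-k\hat\nu_m)\le\exp(-k\nu_m/2)$. Except with probability $2M\exp(-\kappa)=\delta/2$, every $m\ge2$ satisfies

$$
\nu_m/2-\kappa/k\le\hat\nu_m\le2\nu_m+\kappa/k.
$$

Since $\kappa/k\le\mu_m/16$, part (c) follows. $\square$

### A.2 Cost and coverage

*Proof of Lemma 3.2.* Among the actions selected during the scan, no edge goes from an earlier one to a later one. Hence $|S|\le\mathrm{mas}(G)+1$, and $\mathbb E_G|S|\le\sigma$. The distribution $\tilde p$ is feasible for the linear program and has cost at most $\sqrt{|S|}/\rho_m$. Jensen's inequality gives (3).

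Put $u=\max\{\hat g(a),\hat g(a')\}$. We claim that some $j\in S$ with $\hat g(j)\le u$ reveals $a$.

- If $a$ is the first candidate, take $j=a$ when it has a self-loop, and the second candidate otherwise.
- If $a$ is not first and an earlier member of $S$ reveals it, take that member.
- In the remaining case $a\in S$ and the first candidate does not reveal $a$. By strong observability $a$ has a self-loop, so take $j=a$.

Every $j\in S$, including the first candidate, has $1/\tilde p(j)\le|S|+\rho_m\sqrt{|S|}\,\hat g(j)$. So, given $G$, the reciprocal of the probability that $a$ is revealed is at most $|S|+\rho_m\sqrt{|S|}\,u$. Averaging over $G$ with Jensen's inequality gives (4). $\square$

### A.3 Prediction error

*Proof of Lemma 3.3.* Write $z=z_m(f,x)$. The choice $a=a^*$ shows $z\ge0$, and $|e|\le1$ gives $z\le4$. Put $c(a)=f(x,a^*)-f(x,a)=g(a)+e(a^*)-e(a)$. By the definition of $z$, every candidate satisfies

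$$
(g(a)-z)/2\le c(a)\le(3g(a)+z)/2.
$$

Since $c(a^*)=0$, the minimum of $c$ over the candidates lies in $[-z/2,0]$. As $g_f=c-\min c$, this proves (5).

For (6), write $\hat z=z_m(\hat f_m,x)$ and $v=v_m(f,x)$. The action $a^*$ contributes $0$ to $z_{m+1}(f,x)$. Any other $a\in A_{m+1}(x)$ also lies in $A_m(x)$, so $x\in D_m$. By (4), and (5) applied to $\hat f_m$, both $1/q_m(a\mid x)$ and $1/q_m(a^*\mid x)$ are at most $U=\sigma+\gamma_m(2g(a)+\hat z)$. Therefore

$$
2|e(a)-e(a^*)|\le4\sqrt{vU}\le16\gamma_mv+\frac U{4\gamma_m}=16\gamma_mv+\frac\sigma{4\gamma_m}+\frac{g(a)}2+\frac{\hat z}4.
$$

Subtract $g(a)$ and maximize over $a$. $\square$

### A.4 Incorporating the uniform gap

*Proof of Theorem 3.1.* Work on the event of Lemma 3.1. Let $r_m$ be the expected regret of one round of epoch $m$, given the past, and let $d_m=\max_{f\in\mathcal F_m}d(f)$. Put

$$
R=\sum_{m=1}^Mn_m(r_m+\Delta d_m),\qquad N=\sum_{m=1}^Mn_m\nu_m,\qquad H=\sigma LM.
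$$

Since $\overline{Reg}(T)\le R$, it suffices to bound $R$.

**Step 1: sum the contraction.** Let $Z_m$ be the maximum of $\mathbb E_xz_m(f,x)$ over $f\in\mathcal F_m\cup\{\hat f_m\}$. For $m\ge2$ put $B_m=\gamma_mL+\sigma n_m\nu_m/\gamma_m$. By (6) and Lemma 3.1(b),

$$
n_{m+1}Z_{m+1}\le\tfrac12n_mZ_m+384B_m\qquad(2\le m<M).
$$

Since $n_1Z_1+n_2Z_2\le16$, summing gives $\sum_mn_mZ_m\lesssim1+\sum_{m\ge2}B_m$.

Apply the first inequality of (5) to $\hat f_m$ and the played action. With (3), it gives $r_m\le2\sigma\nu_m/\gamma_m+Z_m$ for $m\ge2$. Apply it also to $f\in\mathcal F_m$ and $a=\pi_f(x)$, where $g_f(a)=0$. It gives $\Delta d_m\le Z_m$. Hence $R\lesssim1+\sum_{m\ge2}B_m$.

**Step 2: insert the learning rate.** By Lemma 3.1(c), $\gamma_m$ is within a constant factor of $w_m\sqrt{\sigma n_{m-1}/(Lw_{m-1})}$. Since $\nu_m\le w_m\le w_{m-1}$, both terms of $B_m$ are $\lesssim\sqrt{\sigma Ln_{m-1}w_{m-1}}$. Also $\sum_mn_mw_m\le N+64LM$. By Cauchy–Schwarz,

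$$
R\lesssim\sqrt{H(N+H)}. \tag{8}
$$

**Step 3: solve for $R$.** Outside $D_m$ the only candidate is optimal, so $r_m,d_m\le\nu_m$ and $R\le2N$. Use this when $N\le H$, and (8) otherwise. In both cases $R^2\lesssim HN$.

Fix $\epsilon>0$ and write $\theta=\theta^{pol}(\mathcal F,\epsilon)$. Definition 2.2 gives $\nu_m\le\theta\max\{\epsilon,d_m\}$, so $N\le\theta(2\epsilon T+R/\Delta)$. Therefore

$$
R^2\lesssim\frac{\theta H}\Delta\,(\epsilon\Delta T+R).
$$

Either $R\le\epsilon\Delta T$, or this inequality gives $R\lesssim\theta H/\Delta$. $\square$

## B An Additional Algorithm for Directed Graphs

**Lemma B.1** (essentially [14]). Let $G$ be strongly observable and let $P$ be a set of at least two vertices. Some distribution on $P$ reveals every member of $P$ with probability at least $1/(4\alpha(G))$.

*Proof.* The uniform distribution on any two members of $P$ reveals each loopless member with probability at least $1/2$. This suffices if no member has a self-loop.

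Otherwise let $E$ be the adjacency matrix of the members with self-loops. The Motzkin–Straus theorem [15] says that two independent draws from any distribution $p$ on the vertices of a graph are equal or adjacent with probability at least $1/\alpha$. Applied to the underlying undirected graph, it gives $p^\top Ep\ge1/(2\alpha(G))$. By the minimax theorem,

$$
\max_p\min_{p'}p^\top Ep'=\min_{p'}\max_pp^\top Ep'\ge\frac1{2\alpha(G)}.
$$

Mix a maximizing $p$ equally with the two-point distribution. $\square$

**Algorithm 2.** Keep steps 2, 3 and 5 of Algorithm 1, and play the only candidate when $x\notin D_m$. Replace the other steps as follows.

- **Estimator.** Let $\omega_t$ be the distribution on $\mathcal F$ proportional to $\exp(-\ell_{t-1})$. Let $\hat f_{m+1}$ be the average of $\sum_f\omega_t(f)f$ over the rounds of epoch $m$. Choose $\hat f_1\in\mathcal F$ arbitrarily.
- **Learning rate.** Put $W_m=\sum_{j\le m}n_j\hat w_j$ and $\rho_m=\sqrt{W_m/(LM)}$.
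- **Exploration distributions.** For each initial segment $P$ of the ordered candidates with $|P|\ge2$, let $\psi_P$ be a distribution on $P$ that maximizes the smallest probability with which a member of $P$ is revealed. This is a linear program. Let $1/s$ be the least of the optimal values, so that $1\le s\le4\alpha(G)$ by Lemma B.1.
- **Sampling.** Let $h$ be the estimated gap of the second candidate. Put $b=\sqrt s/\rho_m$, $u_j=2^j\max\{h,b\}$ and $P_j=\{a\in A_m(x):\hat g(a)\le u_j\}$. Let $J$ be the least $j\ge0$ with $u_j\ge1$. For $0\le j\le J$, sample from $\psi_{P_j}$ with probability
$$\frac b{2u_j}\max\{2^{-j},1/M\}.$$
These probabilities sum to at most 1. With the remaining probability, play the first candidate.

*Proof of Theorem 3.2.* Put $\sigma=8\mathbb E[\alpha(G)]$ and $\gamma_m=\rho_m\sqrt\sigma$, and define $r_m,d_m,R,N,H$ as in Appendix A.4. It suffices to prove (8), since the last step of that proof then applies unchanged.

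**Step 1: cost and coverage.** Since $b\ge1/\rho_m$ and $\rho_m^2\le2T+64$, we have $J\lesssim M$. Given $G$, the expected estimated gap of the played action is at most $\frac b2\sum_{j\le J}(2^{-j}+1/M)\lesssim b$. So (3) holds up to a constant factor.

For distinct candidates $a,a'$, let $u=\max\{\hat g(a),\hat g(a')\}\in[h,1]$, and take the least $j$ with $u_j\ge u$. Then $a\in P_j$. Given $G$, the reciprocal of the probability that $a$ is revealed is at most

$$
2\rho_m\sqrt s\,u_j\min\{2^j,M\}.
$$

If $j=0$, this is at most $2s+2\rho_m\sqrt s\,u$. If $j\ge1$, then $u_j\le2u$ and $2^j\le2u/h$, where $u/h=\infty$ when $h=0$. Neither $u$ nor $h$ depends on $G$, so Jensen's inequality gives

$$
1/q_m(a\mid x)\le\sigma+8\gamma_mu\min\{u/h,M\}. \tag{9}
$$

**Step 2: the estimator.** The sum $\Phi_t=\sum_f\exp(-\xi_t(f))$ starts at $|\mathcal F|$ and is always at least 1, because $\xi_t(f^*)=0$. By (7),

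$$
\mathbb E[\Phi_t\mid\mathcal H_{t-1}]\le\Phi_{t-1}\exp\Big(-\frac13\sum_f\omega_t(f)V_{m(t)}(f)\Big).
$$

Markov's inequality gives $\sum_t\sum_f\omega_t(f)V_{m(t)}(f)\le3L$, except with probability $|\mathcal F|\exp(-L)\le\delta/4$. Work on this event and that of Lemma 3.1. Since $V_m$ is convex,

$$
\sum_{m<M}n_mV_m(\hat f_{m+1})\le3L. \tag{10}
$$

By (9), condition (4) holds with $8M\gamma_m$ in place of $\gamma_m$. So Lemma 3.3 gives, for $\hat Z_m=\mathbb E_xz_m(\hat f_m,x)$,

$$
\hat Z_{m+1}\le\tfrac14\hat Z_m+128M\gamma_mV_m(\hat f_{m+1})+\sigma\nu_m/\gamma_m.
$$

Multiply by $n_{m+1}\le2n_m$ and sum, using (10) and $\gamma_m\le\gamma_M$. This yields

$$
\sum_mn_m\hat Z_m\lesssim1+B,\qquad\text{where } B=LM\gamma_M+\sum_m\sigma n_m\nu_m/\gamma_m.
$$

By (5) and Step 1, also $\sum_mn_mr_m\lesssim1+B$.

**Step 3: the surviving policies.** Let $f\in\mathcal F_{m+1}$ and suppose $a=\pi_f(x)\ne a^*$, so that $x\in D_m$. With $\hat z=z_m(\hat f_m,x)$ and $v=v_m(f,x)$, we claim that

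$$
\Delta\lesssim\hat z+\sigma/\gamma_m+\gamma_mv. \tag{11}
$$

We may assume $\hat z\le\Delta/2$ and $\sigma\le\gamma_m\Delta$, since otherwise (11) is immediate. By (5), every candidate other than $a^*$ has estimated gap at least $\Delta/4$, so $h\ge\Delta/4$. Also by (5), $\max\{\hat g(a),\hat g(a^*)\}\le3g(a)$. Thus (9) bounds both $1/q_m(a\mid x)$ and $1/q_m(a^*\mid x)$ by $289\gamma_mg(a)^2/\Delta$. Since $f(x,a)\ge f(x,a^*)$,

$$
g(a)\le e(a)-e(a^*)\le34\,g(a)\sqrt{\gamma_mv/\Delta},
$$

which proves (11).

Integrate (11) over the contexts where $\pi_f\ne\pi_{f^*}$ and use Lemma 3.1(b). This gives
$$\Delta d_{m+1}\lesssim\hat Z_m+\sigma\nu_m/\gamma_m+\gamma_mL/n_m.$$
Together with Step 2, it follows that $R\lesssim1+B$.

**Step 4: insert the learning rate.** We have $LM\gamma_M=\sqrt{HW_M}$. By Lemma 3.1(c), with $W_0=0$,

$$
\sum_m\frac{\sigma n_m\nu_m}{\gamma_m}\le2\sqrt H\sum_m\frac{W_m-W_{m-1}}{\sqrt{W_m}}\le4\sqrt{HW_M}.
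$$

Finally $W_M\le2(N+64LM)$, which proves (8). $\square$
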